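\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\uA}{u_{\mathsf A}}
\newcommand{\uP}{u_{\mathsf P}}
\newcommand{\Reg}{\mathtt{Reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Online Contract Design with a Continuum of Outcomes:\\ The Optimal Regret Exponent for Analytic or Smoothed Agents under the First-order Approach}
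\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to learn a monotone, bounded contract when every arriving agent has his own private technology, cost function and risk attitude. Known worst-case regret exponents for agents with different technologies tend to one as the number of outcomes grows. We give conditions under which the first-order approach removes this dependence.

Suppose that agents have convex costs and satisfy Rogerson's convexity condition, that their utilities for money have bounded curvature, and that their outcome densities are bounded and Lipschitz in effort in $L_2$ of a known reference distribution. Suppose also that either marginal cost receives a scalar Gaussian shock, or the primitives are uniformly analytic in effort, with strongly convex costs and stationary best responses. Then regret $T^{3/4+o(1)}$ is achievable against an oblivious adversary, uniformly over finite and infinite outcome spaces. The exponent $3/4$ is optimal in both cases, already for i.i.d.\ risk-neutral agents. With $L_p$ in place of $L_2$, for $1<p\le2$, the optimal exponent is $(2p-1)/(3p-2)$. Bounding any fixed number of derivatives in place of analyticity leaves the exponent equal to one. The upper bound is information-theoretic, and we do not give an efficient algorithm.
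\end{abstract}

\section{Introduction}

In the classical model of moral hazard \cite{holmstrom}, an agent chooses one number, his effort, and a principal chooses a whole function, the payment for each outcome. The first-order approach replaces the agent's optimization problem by a single equation, and Rogerson \cite{rogerson} gave conditions that justify the replacement. This theory assumes that the principal knows the agent.

In online contract design \cite{ho,zhu} she does not. She posts contracts to a sequence of agents and sees only the outcomes. With $m$ outcomes and no further structure, the minimax regret over bounded contracts is $\widetilde\Theta(T^{m/(m+1)})$ \cite{ai}. Such a bound says little when performance is measured finely, and nothing when the outcome is a real number, as it is in much of the economic literature.

Zuo \cite{zuo} proposed using the first-order approach for learning. For heterogeneous agents, that work shows that the principal's utility is Lipschitz and applies Lipschitz bandits, whose worst-case exponent again tends to one with $m$. For identical agents, it obtains a sample complexity that does not depend on $m$. Chen, Chen, Deng and Huang \cite{chen} asked whether standard economic assumptions allow regret $T^c$ for a constant $c<1$. They gave a positive answer for identical agents and left distributions of types for future work. This leads to our question.

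\begin{center}
\emph{Can the first-order approach give a polynomial regret rate that is free of the number of outcomes, when the agents all differ from one another?}
\end{center}

We show that the usual conditions alone cannot. They can once the agents are analytic, or randomly perturbed, in the single variable of effort. No smoothness in the outcome is needed, and the optimal exponent can be determined exactly.

\subsection{Summary of Results}

Throughout, contracts are monotone and bounded, and outcome densities are controlled in $L_p(\nu)$ for a known distribution $\nu$ and some $p\in(1,2]$. Put $q=p/(p-1)$.

\paragraph{Learning Contracts with Arbitrarily Many Outcomes}
Section~\ref{sec:upper} treats agents with convex costs who satisfy Rogerson's convexity condition and whose utility for money has bounded curvature. An \emph{analytic} agent has a strongly convex cost, a stationary best response, and primitives that are analytic in effort. A \emph{smoothed} agent has any convex cost and a technology that is Lipschitz in effort, and his marginal cost is shifted by one Gaussian variable. Against any fixed sequence of such agents, the principal can achieve regret $O(T^{(q+1)/(q+2)+\delta})$ for every $\delta>0$ (Theorem~\ref{thm:upper}). The constant does not depend on the outcome space. For $p=2$ the exponent is $3/4$, the exponent of a Lipschitz bandit in two dimensions, although the contract space may be infinite-dimensional.

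\paragraph{Optimality of the Exponent}
Section~\ref{sec:lower} shows that the exponent $(q+1)/(q+2)$ is optimal for each of the two kinds of agents, even if they are risk-neutral and i.i.d.\ (Theorem~\ref{thm:lower}).

\paragraph{The Usual Conditions Are Not Enough}
The same section shows that on a continuum of outcomes no exponent below one is possible under the assumptions that \cite{zuo} makes for heterogeneous agents. This remains true with monotone likelihood ratios, bounded densities, and bounds on any fixed number of derivatives in effort (Theorem~\ref{thm:necessary}).

\subsection{Organization of paper}
Section~\ref{sec:model} sets up the model. Sections~\ref{sec:upper} and~\ref{sec:lower} state and discuss the upper and lower bounds. Sections~\ref{sec:proofupper} and~\ref{sec:prooflower} prove them, and Section~\ref{sec:conclusion} lists what remains open.

\subsection{Additional Related Works}
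Other positive results restrict the actions or the private information. Bacchiocchi et al.\ \cite{bacchiocchi} treat a single type with few actions. Bernasconi, Castiglioni and Celli \cite{bernasconi} treat a known technology and a scalar private cost with bounded density. Poiani, Bernasconi and Celli \cite{poiani} obtain $\Theta(T^{2/3})$ regret, independently of $m$, for two known actions and an adversarial scalar cost. Cohen, Deligkas and Koren \cite{cdk} consider identical risk-averse agents.

Our proofs use several existing ideas. The observation that holomorphic functions of infinitely many variables of decaying size can be approximated at dimension-free rates is due to Cohen, DeVore and Schwab \cite{cds}. Localization to small pieces of a compact set appears in \cite{cd}. The information-theoretic analysis of Thompson sampling is from \cite{russo}, and its use in adversarial problems through minimax duality is from \cite{bubeck}. A chained version for a variant of Thompson sampling appears in \cite{gouverneur}. Effective dimension is a standard tool for kernel bandits \cite{valko}. Our shock model is a form of smoothed analysis \cite{spielman}. The lower bounds follow the pattern, familiar from pricing \cite{kleinberg}, of perturbing an instance whose revenue is flat.

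\section{The Model and Preliminaries}\label{sec:model}

\subsection{Basic Components}

The principal knows a Borel set of outcomes $\cY\subseteq\R$, her value $\pi:\cY\to[0,1]$, and a probability measure $\nu$ on $\cY$. Fix $p\in(1,2]$ and $q=p/(p-1)$, and write $\|\cdot\|_p$ for the norm of $L_p(\nu)$. An agent's private type is a triple $\theta=(f,c,U)$.
\begin{itemize}
\item The technology $f$ assigns to each effort $a\in[0,1]$ a probability density $f(a)$ with respect to $\nu$. We write $G_y(a)$ for the probability of an outcome at least $y$.
\item The cost of effort is $c:[0,1]\to\R$.
\item The utility for money is $U:[0,1]\to\R$. A risk-neutral agent has $U=\mathrm{id}$.
\end{itemize}

\paragraph{Contracts}
As in \cite{ho,zuo}, a contract is a nondecreasing function $s:\cY\to[0,1]$. It may have jumps. The set of all contracts is $\cS$.

\paragraph{Utilities}
The agent chooses an effort $a(s)$ that maximizes $\uA(\cdot\,;s)$, and the principal receives $\uP$, where
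\[
\uA(a;s)=\int U(s)f(a)\,d\nu-c(a),\qquad
\uP(s\,|\,\theta)=\int(\pi-s)f(a(s))\,d\nu .
\]

\subsection{Repeated Interactions and Agent Arrival}
In round $t$ the principal posts $s_t$, an agent of type $\theta_t$ responds, and the principal observes the outcome. Under \emph{adversarial arrival}, the types are an arbitrary sequence fixed in advance, and
\[
\Reg(T)=\sup_{s\in\cS}\ \E\sum_{t=1}^T\big[\uP(s\,|\,\theta_t)-\uP(s_t\,|\,\theta_t)\big].
\]
Under \emph{stochastic arrival}, the types are i.i.d.\ from an unknown distribution, which we call a \emph{population}, and the expectation also covers the types. An upper bound for adversarial arrival implies the same bound for stochastic arrival.

\section{Learning Optimal Contracts with Arbitrarily Many Outcomes}\label{sec:upper}

Fix known constants $L\ge1$ and $\lambda,R,\sigma>0$. Every agent satisfies the first assumption below and one of the other two.

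\begin{assumption}[Concavity]\label{as:basic}\leavevmode
\begin{enumerate}
\item Rogerson's convexity of the distribution function condition (CDFC) holds: $G_y$ is concave in $a$ for every $y\in\R$.
\item The cost $c$ is continuous and convex.
\item The function $U$ is nondecreasing and $C^2$, with $U(0)=0$, $U(1)\le1$ and $|U''|\le L$.
\end{enumerate}
\end{assumption}

Since $U(s)$ is a nonnegative mixture of indicators of upper sets of outcomes, CDFC makes $\int U(s)f(a)\,d\nu$ concave in $a$ for every contract.

\begin{assumption}[Analytic agent]\label{as:analytic}
We have $c''\ge\lambda$ on $[0,1]$, and the best response to every contract satisfies $\partial_a\uA(a(s);s)=0$. The maps $c$ and $f:[0,1]\to L_p(\nu)$ extend holomorphically to the complex $R$-neighborhood of $[0,1]$, and $|c|\le L$ and $\|f\|_p\le L$ there.
\end{assumption}

\begin{assumption}[Smoothed agent]\label{as:shock}
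We have $\|f(0)\|_p\le L$ and $\|f(a)-f(a')\|_p\le L|a-a'|$. The agent's realized cost is $c(a)+\sigma\xi a$, where $\xi$ is a fresh standard Gaussian variable that he sees before acting. The utility $\uP(s\,|\,\theta)$ is averaged over $\xi$.
\end{assumption}

\begin{remark}
Stationarity holds under the usual boundary conditions: each $G_y$ is nondecreasing, $c'(0)=0$, and $c'(1)\ge\|f'(1)\|_1$. An example of an analytic agent has the density $1+(1-2y)/(1+a)$ on $[0,1]$ from \cite{licalzi} and the cost $a^2$. Assumption~\ref{as:shock} allows kinks, linear costs and corner solutions.
\end{remark}

Here and in Section~\ref{sec:proofupper}, constants may depend on $p,L,\lambda,R,\sigma$ and on exponents that we fix. They never depend on $\cY$, $\nu$, $\pi$, the types, or $T$.

\subsection{Structural Property: Analyticity of Principal's Utility}

We first give contracts coordinates in which every agent's expected utility for money is linear. A \emph{block} is a pair $B=(j,l)$ of nonnegative integers, and $|B|=j+l$.

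\begin{lemma}\label{lem:coordinates}
Fix $0<\gamma<1/q$. There are a Hilbert space $\cH=\bigoplus_B\R^{d_B}$ with $d_B\le2^{|B|}$ and a map $x:\cS\to\cH$, which does not depend on the type, with the following properties.
\begin{enumerate}
\item For every contract $s$ and block $B$, $\|x_B(s)\|_{\ell_1}\le2^{-\gamma|B|}$.
\item For every $U$ as in Assumption~\ref{as:basic} there is a linear map $W_U:L_p(\nu)\to\cH$, with norm at most a constant, such that $\int U(s)g\,d\nu=\ip{x(s)}{W_Ug}$ for all $s$ and $g$.
\end{enumerate}
\end{lemma}

In these coordinates, the principal's utility has a power series with a uniform radius of convergence. Tensor powers carry the Hilbert--Schmidt norm.

\begin{proposition}\label{prop:series}
There are constants $M,\rho>0$ such that the following holds for every type $\theta$ satisfying Assumption~\ref{as:basic} and either Assumption~\ref{as:analytic} or Assumption~\ref{as:shock}. For each $s_0\in\cS$ there are $\Theta^{(k)}\in\cH^{\otimes k}$ with $\|\Theta^{(k)}\|\le M\rho^{-k}$ such that
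\[
\uP(s\,|\,\theta)=\sum_{k\ge0}\ip{\Theta^{(k)}}{v^{\otimes k}}
\qquad\text{whenever } v=x(s)-x(s_0)\text{ satisfies }\|v\|<\rho .
\]
\end{proposition}

\subsection{Implications in the Online Learning Setting}

\begin{theorem}\label{thm:upper}
For every $\delta>0$ there is a constant $C=C(\delta,p,L,\lambda,R,\sigma)$ with the following property. For every $\cY,\nu,\pi$ and $T$, there is a policy with
\[
\Reg(T)\le C\,T^{\frac{q+1}{q+2}+\delta}
\]
against every sequence of agents each of whom satisfies Assumption~\ref{as:basic} and either Assumption~\ref{as:analytic} or Assumption~\ref{as:shock}. The policy uses only the realized profits.
\end{theorem}

Under stochastic arrival, returning one of the posted contracts at random therefore gives a contract that is $\eps$-optimal in expectation after $\eps^{-(q+2)-o(1)}$ rounds. For $p=2$ this is $\eps^{-4-o(1)}$.

\subsection{Discussion of Result}

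Proposition~\ref{prop:series} extends the argument of \cite{zuo}, which derives Lipschitz continuity from the first-order condition. Because that condition is one scalar equation, every Taylor coefficient of $\uP$ is a mixture of products of linear forms. This is why the norms of the coefficients do not depend on the dimension.

Analyticity alone does not give the theorem. Reaching accuracy $\eps$ by truncation takes $\mathrm{poly}(1/\eps)$ coordinates and degree of order $\log(1/\eps)$, hence superpolynomially many monomials. Monotonicity of the contract makes the coordinates decay, so that only polynomially many monomials matter. To reach the exact exponent, we also use that a fine correction to a contract has high entropy but low effective dimension.

The methods of \cite{chen} and \cite[Section 5]{zuo} reconstruct one agent's technology from repeated queries. That is unavailable here, since each agent appears once. Their assumptions and ours are not comparable.

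The theorem has two practical limitations. The policy comes from the minimax theorem, and we make no claim about its running time. The constant $C$ is also large, since it involves a covering number of $\cS$ at a fixed small scale.

\section{Lower Bounds}\label{sec:lower}

In this section $\cY=[0,1]$, $\nu$ is Lebesgue measure, and $\pi(y)=y$. Agents are risk-neutral, arrival is stochastic, and the policy may use the full outcome.

\subsection{Optimality of the Exponent}

\begin{theorem}\label{thm:lower}
There are absolute constants $L,\lambda,R$ such that the following holds for every $p\in(1,2]$, $\sigma\in(0,1/20]$ and $\delta>0$, and all sufficiently large $T$. Every policy has
\[
\Reg(T)\ge T^{\frac{q+1}{q+2}-\delta}
\]
on some population satisfying Assumptions~\ref{as:basic} and~\ref{as:analytic}, and also on some population satisfying Assumptions~\ref{as:basic} and~\ref{as:shock}.
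\end{theorem}

The analytic agents in the proof have increasing costs. The smoothed agents have convex costs that need not be increasing, as Assumption~\ref{as:basic} permits.

\subsection{The Role of the Assumptions}

A technology has the monotone likelihood ratio property (MLRP) if, for $a'>a$, the ratio $f(a')/f(a)$ is nondecreasing in the outcome on the common support.

\begin{theorem}\label{thm:necessary}
Consider agents whose technology is affine in effort, satisfies MLRP, and has density at most $2$. Let their costs belong to either one of the following classes.
\begin{enumerate}
\item For a fixed integer $h\ge2$: increasing costs with $c''\ge\lambda$ whose first $h$ derivatives are bounded by $L_h$. Here $\lambda>0$ is a suitable absolute constant and $L_h$ is a suitable constant depending only on $h$.
\item Linear costs with slope in $[0,1]$.
\end{enumerate}
For every $\delta>0$ and all sufficiently large $T$, every policy has $\Reg(T)\ge T^{1-\delta}$ on some population of such agents.
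\end{theorem}

\subsection{Discussion of Results}

Affine technologies satisfy CDFC. The first class in Theorem~\ref{thm:necessary} thus meets the assumptions of \cite[Section 3]{zuo}, and no better algorithm can remove the dependence on $m$ from that setting at a polynomial rate. The second class has analytic primitives, but its costs are not strongly convex and its best responses are corners. Analyticity is therefore not enough without the other parts of Assumption~\ref{as:analytic}.

Both classes satisfy Assumption~\ref{as:shock} once the shock is added. For them, a scalar shock of any fixed size lowers the exponent from $1$ to at most $3/4$.

The exponent in Theorem~\ref{thm:lower} tends to one as $p\downarrow1$, so control of the densities beyond $L_1$ is also needed. Finally, the hard densities are constant on at most $T^\delta$ cells, and the proof is unchanged if each cell is one outcome. Allowing a factor $\mathrm{poly}(m)$ in the regret therefore improves none of these exponents.

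\section{Proofs for Section~\ref{sec:upper}}\label{sec:proofupper}

\subsection{Coordinates and power series}

\begin{proof}[Proof of Lemma~\ref{lem:coordinates}]
Composition with the quantile function of $\nu$ preserves integrals and monotonicity. We may therefore assume that $\nu$ is Lebesgue measure on $[0,1]$.

We use the orthonormal Haar system. Level $0$ is the constant function. Level $l\ge1$ has one function $h_I$ for each dyadic interval $I$ of length $2^{1-l}$. For these levels,
\begin{equation}\label{eq:haar}
|\ip{F}{h_I}|\le\tfrac12|I|^{1/2}\operatorname{osc}_IF,\qquad
|\ip{g}{h_I}|\le|I|^{1/q-1/2}\|g1_I\|_p .
\end{equation}

Put $F_J(t)=\int_0^th_J$. This function vanishes at $0$ and has total variation $|J|^{1/2}$. Since $s$ is monotone, $F_J\circ s$ has supremum norm and total variation at most $|J|^{1/2}$. Let $J$ range over level $j$ and $I$ over level $l$. Then \eqref{eq:haar} gives
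\begin{gather*}
\sum_{J,I}|\ip{F_J\circ s}{h_I}|\le2^{(j-l)/2},\qquad
\Big(\sum_J\ip{U'}{h_J}^2\Big)^{1/2}\le L2^{-j},\\
\Big(\sum_I\ip{g}{h_I}^2\Big)^{1/2}\le2^{l(1/2-1/q)}\|g\|_p .
\end{gather*}
The last bound uses $\|\cdot\|_{\ell_2}\le\|\cdot\|_{\ell_p}$. At level $0$, the bounds follow from the supremum bound, from $\int U'\le1$, and from $\|g\|_1\le\|g\|_p$.

For $B=(j,l)$, let $\omega_B=2^{-j+(1/2-\gamma)(j+l)}$ and define the coordinates in block $B$ by
\[
x_{J,I}(s)=\omega_B\ip{F_J\circ s}{h_I},\qquad
(W_Ug)_{J,I}=\omega_B^{-1}\ip{U'}{h_J}\ip{g}{h_I}.
\]
The first claim follows. Block $B$ of $W_Ug$ has norm at most $L2^{-(1/2-\gamma)j-(1/q-\gamma)l}\|g\|_p$, which is summable because $\gamma<1/q\le1/2$. Finally,
\[
\int U(s)g\,d\nu=\iint1\{t\le s(y)\}\,U'(t)g(y)\,dt\,dy .
\]
Substituting the Haar series of $U'$ and $g$, which converge in $L_1$, gives $\ip{x(s)}{W_Ug}$.
\end{proof}

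\begin{proof}[Proof of Proposition~\ref{prop:series}]
Extend $W_U$ linearly and $\ip{\cdot}{\cdot}$ bilinearly to complex arguments. We use that a product $\prod_{i\le k}\ip{v}{g_i}$ is represented by the tensor $g_1\otimes\dots\otimes g_k$, whose norm is $\prod_i\|g_i\|$. Put
\[
F_s(z)=c'(z)-\int U(s)f'(z)\,d\nu=F_{s_0}(z)-\ip{v}{W_Uf'(z)} .
\]

\emph{Analytic agents.} By CDFC, $F_s'\ge\lambda$ on $[0,1]$. By Cauchy's estimates, some constant $L_1$ bounds $|F_s'|$, $|F_s''|$, $\|f'\|_p$ and $\|f''\|_p$ on the $R/2$-neighborhood of $[0,1]$. Let $a_0=a(s_0)$, so that $F_{s_0}(a_0)=0$, and let $r=\min(R/4,\lambda/L_1)$. On the circle $|z-a_0|=r$,
\[
|F_{s_0}(z)-F_{s_0}'(a_0)(z-a_0)|\le\lambda r/2,
\qquad\text{and hence}\qquad |F_{s_0}(z)|\ge\lambda r/2 .
\]
Choose the constant $\rho$ so that $\rho\|W_Uf'(z)\|\le\lambda r/4$ on the closed disc, and let $\|v\|<\rho$. Rouch\'e's theorem, applied against $F_{s_0}'(a_0)(z-a_0)$, shows that $F_s$ has exactly one zero in the disc. This zero is $a(s)$, because $F_s(a(s))=0$ and
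\[
\lambda|a(s)-a_0|\le|F_s(a_0)|\le\lambda r/4 .
\]
The residue theorem now gives
\[
\uP(s\,|\,\theta)=\frac1{2\pi\mathrm i}\oint_{|z-a_0|=r}
\Big(\int(\pi-s)f(z)\,d\nu\Big)\,F_s'(z)\,
\sum_{k\ge0}\frac{\ip{v}{W_Uf'(z)}^k}{F_{s_0}(z)^{k+1}}\;dz .
\]
The first two factors are affine in $v$ with bounded coefficients, by Lemma~\ref{lem:coordinates} applied to $\mathrm{id}$ and to $U$. The $k$-th term of the sum is represented by a tensor of norm at most $\frac2{\lambda r}(2\rho)^{-k}$. Collecting terms by degree, integrating, and taking real parts proves the claim.

\emph{Smoothed agents.} Since $L_p$ is reflexive, the Lipschitz map $f$ is differentiable almost everywhere and is the integral of its derivative, with $\|f'\|_p\le L$. Let $z\in(0,1)$ be a point where $f$ and $c$ are differentiable. The agent's objective is concave and has slope $-F_s(z)-\sigma\xi$ at $z$. His effort therefore exceeds $z$ with probability $\Phi(-F_s(z)/\sigma)$, where $\Phi$ is the Gaussian distribution function. Hence
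\[
\uP(s\,|\,\theta)=\int(\pi-s)f(0)\,d\nu+\int_0^1\Big(\int(\pi-s)f'(z)\,d\nu\Big)\,
\Phi\Big(\frac{\ip{v}{W_Uf'(z)}-F_{s_0}(z)}{\sigma}\Big)dz .
\]
The entire function $\Phi$ is bounded by $2$ within distance $1$ of the real axis. Its Taylor coefficients at any real point are therefore at most $2$ in absolute value. Choose $\rho$ so that $\rho\|W_Uf'(z)\|\le\sigma/2$, expand $\Phi$ around $-F_{s_0}(z)/\sigma$, and collect terms as before.

Taking the smaller $\rho$ and the larger $M$ covers both cases.
\end{proof}

\subsection{A multiscale bound for linear bandits}

For a finitely supported random vector $X$ in a Hilbert space, put $\Sigma=\E[X\otimes X]$. Its \emph{effective dimension} at level $\eps>0$ is
\[
d_\eps(X)=\operatorname{tr}\big(\Sigma(\Sigma+\eps)^{-1}\big).
\]

\begin{lemma}\label{lem:chain}
Let $\cX$ be a finite set of arms with features $\phi(s)$ in a Hilbert space. In round $t$, arm $s$ gives a reward in $[-1,1]$ with mean $\ip{\Theta_t}{\phi(s)}$, where the vectors $\Theta_t$ are fixed in advance and $\|\Theta_t\|\le M'$. Let $\cP_0=\{\cX\},\cP_1,\dots,\cP_N$ be nested partitions, the last one into singletons, with $\log|\cP_i|\le H_i$ and $H_i>0$. Suppose that $d_{H_i/T}(X)\le D_i$ for every $X$ with values in
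\[
\operatorname{conv}\{\phi(s)-\phi(s'):\ s,s'\text{ lie in the same part of }\cP_{i-1}\}.
\]
Then some policy has regret at most $\sum_{i=1}^N\sqrt{(2+M'^2)\,TH_iD_i}$ on every such sequence.
\end{lemma}

\begin{proof}
The learner replaces each reward by a random sign $Y_t$ with the same mean. She then has finitely many deterministic policies, and regret is bounded. By the minimax theorem, it suffices to prove the bound on average over an arbitrary known, finitely supported prior on sequences $(\Theta_t)$.

Let $s^*$ be the best arm for the sequence, and let $Z_i$ be its part in $\cP_i$. A subscript $t$ on an expectation or a mutual information denotes conditioning on the history before round $t$. Draw $s_t$ independently from the posterior law of $s^*$. Put
\[
X_i=\E_t[\phi(s^*)\,|\,Z_i]-\E_t[\phi(s^*)\,|\,Z_{i-1}],\qquad
V_i=\E_t[\Theta_t\,|\,Z_i]-\E_t\Theta_t .
\]
Each $X_i$ is a function of $Z_i$ with mean zero, and it takes values in the convex hull above. The expected regret of the round is
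\[
\E_t\ip{\Theta_t}{\phi(s^*)-\E_t\phi(s^*)}=\sum_i\E_t\ip{\Theta_t}{X_i}=\sum_i\E_t\ip{V_i}{X_i}.
\]

Let $\Sigma_i=\E_t[X_i\otimes X_i]$. The $X_i$ are martingale increments of $\phi(s^*)$, and $s_t$ has the same law as $s^*$. Thus $\Sigma_i\preceq\E_t[\phi(s_t)\otimes\phi(s_t)]$. By the independence of $s_t$ and Pinsker's inequality,
\[
\E_t\ip{V_i}{\Sigma_iV_i}\le\E_t\ip{V_i}{\phi(s_t)}^2
=\E_t\big(\E_t[Y_t\,|\,Z_i,s_t]-\E_t[Y_t\,|\,s_t]\big)^2\le2I_t(Z_i;s_t,Y_t).
\]
Also $\E_t\|V_i\|^2\le M'^2$. With $\eps=H_i/T$, the Cauchy--Schwarz inequality gives
\[
(\E_t\ip{V_i}{X_i})^2\le\E_t\ip{V_i}{(\Sigma_i+\eps)V_i}\cdot\E_t\ip{X_i}{(\Sigma_i+\eps)^{-1}X_i}
\le\Big(2I_t(Z_i;s_t,Y_t)+\frac{M'^2H_i}T\Big)D_i .
\]
By the chain rule, $\E\sum_tI_t(Z_i;s_t,Y_t)\le\log|\cP_i|\le H_i$. Summing over $t$ and applying Cauchy--Schwarz once more finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

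Fix $\alpha\in(\frac q{q+2},1)$. We prove the bound $CT^{(1+\alpha)/2}$, which gives the theorem when $\alpha$ is close to $\frac q{q+2}$. Note that $\alpha>1/2$, because $q\ge2$.

Choose $0<\beta<\gamma<1/q$ with $\alpha(1+2\beta)>1$, and take $x,M,\rho$ from Lemma~\ref{lem:coordinates} and Proposition~\ref{prop:series}. Choose $\eta>0$ so small that
\begin{equation}\label{eq:eta}
\eta\sum_B2^{-\beta|B|}\le\frac12,\qquad
\eta^{2\alpha}\sum_B2^{(1-\alpha(1+2\beta))|B|}\le\frac12 .
\end{equation}
Define a pseudometric on $\cS$ by
\[
\operatorname{dist}(s,s')=\frac2{\rho\eta}\sup_B2^{\beta|B|}\|x_B(s)-x_B(s')\|_{\ell_2}.
\]

\paragraph{Step 1. Partitions.}
We construct nested partitions $\cP_0=\{\cS\},\cP_1,\cP_2,\dots$ such that, for $i\ge1$, the parts of $\cP_i$ have diameter at most $2^{-i}$ and $\log|\cP_i|\le H_i:=C4^ii^3$.

Since $\beta<\gamma$, blocks with $|B|>C'i$ contribute at most $2^{-i}$ to the distance, for a suitable constant $C'$. In each of the other $O(i^2)$ blocks, the vector $2^{\beta|B|}x_B(s)$ has $\ell_1$ norm at most one. Round its entries toward zero to multiples of $1/n_i$, where $n_i$ is an integer. The error has $\ell_1$ norm at most $1$ and $\ell_\infty$ norm at most $1/n_i$, so its $\ell_2$ norm is at most $n_i^{-1/2}$. There are at most $(2d_B+1)^{n_i}$ rounded vectors.

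Take $n_i$ to be a large constant times $4^i$, and group contracts by their rounded vectors. This gives the required diameter with $\exp(O(4^ii^3))$ parts. Taking the common refinement with the earlier partitions changes only the constant.

\paragraph{Step 2. Features.}
Choose a contract $s_P$ in each part $P\in\cP_1$. For $s\in P$, put $y(s)=\frac2\rho(x(s)-x(s_P))$. Then $\|y_B(s)\|\le\eta2^{-\beta|B|}$, and so $\|y(s)\|\le1/2$.

The feature space is the direct sum of one copy of $\bigoplus_{k\ge0}\cH^{\otimes k}$ for each $P\in\cP_1$. For $s\in P$, let $\phi(s)$ equal $(y(s)^{\otimes k})_{k\ge0}$ in the copy for $P$ and zero in the others. By Proposition~\ref{prop:series}, every type has a vector $\Theta$ with
\[
\uP(s\,|\,\theta)=\ip{\Theta}{\phi(s)}\ \text{ for all }s\in\cS,
\qquad\|\Theta\|\le M':=2M|\cP_1|^{1/2}.
\]

The feature space splits into orthogonal subspaces indexed by $\bB=(P;B_1,\dots,B_k)$. The subspace $\bB$ has dimension at most $2^{|\bB|}$, where $|\bB|=|B_1|+\dots+|B_k|$. If $s$ and $s'$ lie in the same part of $\cP_{i-1}$, then
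\begin{equation}\label{eq:increment}
\|\phi_\bB(s)-\phi_\bB(s')\|\le4(k+1)\,2^{-i}\,\eta^k\,2^{-\beta|\bB|}.
\end{equation}
For $i=1$ this is the triangle inequality. For $i\ge2$, replace the $k$ tensor factors one at a time and use the diameter bound.

\paragraph{Step 3. Effective dimension.}
Let $X$ take values in the convex hull of these differences, so that $X_\bB$ also obeys \eqref{eq:increment}. The operator $\Sigma(\Sigma+\eps)^{-1}$ is dominated both by the identity and by $\Sigma/\eps$. Take its trace on each subspace and use $\min(a,b)\le a^{1-\alpha}b^\alpha$ and \eqref{eq:eta}. This gives
\[
d_\eps(X)\le\sum_\bB\min\Big(2^{|\bB|},\frac{\E\|X_\bB\|^2}\eps\Big)
\le|\cP_1|\Big(\frac{4^{-i}}\eps\Big)^\alpha\sum_{k\ge0}\frac{(4k+4)^{2\alpha}}{2^k}
\le C\Big(\frac{4^{-i}}\eps\Big)^\alpha .
\]

\paragraph{Step 4. Regret.}
Let $N=\lceil\log_2T\rceil+1$, and let $\cX$ contain one contract from each part of $\cP_N$. Summing \eqref{eq:increment} over $\bB$ and using \eqref{eq:eta} shows that every contract has features within $C/T$ of those of a contract in $\cX$. Restricting to $\cX$ therefore adds only a constant to the regret.

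Apply Lemma~\ref{lem:chain} with $D_i=C(4^{-i}T/H_i)^\alpha$. We obtain
\[
\Reg(T)\le C+CT^{\frac{1+\alpha}2}\sum_{i\ge1}\big(H_i^{1-\alpha}4^{-i\alpha}\big)^{1/2}
\le C+CT^{\frac{1+\alpha}2}\sum_{i\ge1}i\,2^{-(2\alpha-1)i}.
\]
The series converges because $\alpha>1/2$. \qed

\section{Proofs for Section~\ref{sec:lower}}\label{sec:prooflower}

We build a population for which a whole hyperplane section of the contract space is optimal. We then add a small gain that appears only when the contract rises at $k$ hidden places. The main difficulty is that the agents who supply this gain would reveal those places through their lower-order effects. Lemma~\ref{lem:embed} cancels these effects exactly.

Fix $k\ge3$, and let $n=2kK$ with $K$ a large integer. Constants in asymptotic notation may depend on $k,h,\sigma$.

\subsection{Reduction to a testing problem}

Divide $[0,1]$ into the cell $[0,\frac12)$ and $n$ equal cells that cover $[\frac12,1]$. Let $e_0,e_1,\dots,e_n$ be the uniform densities on these cells, from left to right. For a contract $s$ and $j\in[n]$, put
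\[
b_j=\int s\,(e_j-e_0),\qquad
r_j=\int\pi\,(e_j-e_0)=\frac14+\frac{j-1/2}{2n},\qquad
\bar b=\frac1n\sum_jb_j .
\]
Then $0\le b_1\le\dots\le b_n\le1$, and the $r_j$ have mean $1/2$.

Each population below has outcome density $e_0+\sum_jP_j(b)(e_j-e_0)$ for some vector $P(b)\in\R^n$, which we call its \emph{success vector}. The principal's expected utility is then
\begin{equation}\label{eq:utility}
\int(\pi-s)e_0+\ip{r-b}{P(b)} .
\end{equation}

Put $z_i=b_{2i}-b_{2i-1}$ for $i\in[kK]$, so that $z_i\ge0$ and $\sum_iz_i\le1$. Split $[kK]$ into $k$ groups of size $K$. Let $J$ range over the $K^k$ sets that contain one index from each group, and put $Z_J(b)=\prod_{i\in J}z_i$.

\begin{lemma}\label{lem:test}
Fix $N>0$. Suppose that for all large $n$ there are a success vector $\bar P$, populations with success vectors $P^J$, and a number $\Delta=\Theta(n^{-N})$ such that, uniformly in $b$ and $J$:
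\begin{enumerate}
\item[(a)] $\ip{r-b}{\bar P(b)}$ is maximized at every $b$ with $\bar b=1/6$;
\item[(b)] every cell has probability $\Omega(1/n)$ under $P^J$;
\item[(c)] $\|P^J-\bar P+\Delta\nabla Z_J\|_{\ell_1}\le\Delta n^{-k}$.
\end{enumerate}
Then every policy has regret $\Omega\big(T^{1-N/(k-2+2N)}\big)$ on one of these populations, with $n=\Theta(T^{1/(k-2+2N)})$.
\end{lemma}

\begin{proof}
Since $r_{2i}-r_{2i-1}=1/(2n)$,
\[
\ip{r-b}{-\nabla Z_J}=\sum_{i\in J}\Big(z_i-\frac1{2n}\Big)\prod_{i'\in J\setminus\{i\}}z_{i'}\le kZ_J .
\]
Let $s^J$ vanish on $[0,\frac12)$ and be constant on each cell. Let it have $z_i=1/(6k)$ for $i\in J$ and no other increments among $b_1,\dots,b_n$, with $b_1\in[0,1/6]$ chosen so that $\bar b=1/6$. This is a contract. For $K\ge3$, the sum above is at least $k\zeta$ at $s^J$, where $\zeta=\frac12(6k)^{-k}$. By \eqref{eq:utility}, (a) and (c), a contract with vector $b$ loses at least
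\begin{equation}\label{eq:gap}
k\Delta(\zeta-Z_J(b))-2\Delta n^{-k}
\end{equation}
relative to $s^J$ in population $J$.

For any $b$, the average over $J$ of $Z_J$ is at most $K^{-k}$. The average of $\|\nabla Z_J\|^2=2\sum_{i\in J}\prod_{i'\in J\setminus\{i\}}z_{i'}^2$ is at most $2kK^{1-k}$. The entries of $\nabla Z_J$ sum to zero, and outcomes are uniform within each cell. Bounding relative entropy by $\chi^2$, we find from (b) and (c) that the one-round divergence $\mathrm{KL}(\bar P\,\|\,P^J)$ is $O(n\Delta^2(\|\nabla Z_J\|^2+n^{-2k}))$.

By the chain rule, the divergence between the laws of the whole interaction, averaged over $J$, is $O(Tn^{2-k-2N})$. Take $n$ to be the first multiple of $2k$ above $CT^{1/(k-2+2N)}$, with $C$ large. By Pinsker's inequality, the average total variation distance is then at most $\zeta/4$.

The time average of $Z_J$ over the posted contracts lies in $[0,1]$. Its expectation in population $J$, averaged over $J$, is therefore at most $K^{-k}+\zeta/4$. By \eqref{eq:gap}, the average regret is $\Omega(T\Delta)$.
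\end{proof}

\subsection{The hard populations}

Let $\kappa=10^{-5}$. A \emph{direction} is a vector $w\in\R^n_{\ge0}$ with $\sum_jw_j\le2$ and $\|\sum_jw_je_j\|_p\le4$. A \emph{response} is a $C^1$ function $A:[0,2]\to[\kappa/2,1/4]$ with $\kappa/2\le A'\le1$.

As in the correspondence between contracting and pricing in \cite{zuo}, we prescribe the response and solve for the cost. With $D=A(2)-A(0)$, the type $(w,A)$ is
\[
f(a)=e_0+(A(0)+Da)\sum_jw_j(e_j-e_0),\qquad
c(a)=D\int_0^aA^{-1}(A(0)+Da')\,da' .
\]
The technology is affine. It satisfies MLRP, because the likelihood ratio takes one value at most $1$ on $[0,\frac12)$ and one value above $1$ on the rest of the support. The cost is increasing and $c''=D^2/A'\ge\kappa^2$. Since $\ip wb\in[0,2]$, the first-order condition $D\ip wb=c'(a)$ has a solution in $[0,1]$. The success vector of this type is therefore $wA(\ip wb)$.

\paragraph{The base population.}
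Let
\[
\Lambda(\omega)=\kappa\,\frac{1-(1-3\omega)^4}{\omega}=\kappa(12-54\omega+108\omega^2-81\omega^3).
\]
Then $\Lambda'\le-6\kappa$ on $\R$, $\Lambda(0.6)>0.9\kappa$, and $|\Lambda|\le0.06$ on the complex disc $|\omega|\le3.6$.

Let $\tau=n^{-4}$, and let $\one_i$ be the $i$-th unit vector. Draw $i,j$ uniformly from $[n]$ and $\varsigma$ uniformly from $\{-1,0,1\}$, independently. The base type is
\[
w=\one/n+\varsigma\tau d,\quad\text{where } d=\one_i+\one_j,\qquad
A(t)=\Lambda(\ip wr-t).
\]
Here $\ip wr=1/2+O(\tau)$. For large $n$, the function $A$ is a response, and it remains one after adding an affine function with coefficients $O(1/n)$. Let $P^0$ be the success vector of this population.

\begin{lemma}\label{lem:embed}
Let $\mu=n^{-11}$. Let $(w,\psi)$ be a finitely supported random pair in which $w$ is a direction and $\psi$ is a $C^1$ function with $|\psi|,|\psi'|\le1/100$ on $[0,2]$. For large $n$ there is a population with success vector
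\[
\tfrac12P^0(b)+\mu\,\E[w\,\psi(\ip wb)] .
\]
It puts mass $1/2$ on base types whose responses are changed by affine functions with coefficients $O(1/n)$. It puts mass $\mu$ on the types $(w,\frac{1+t}{20}+\psi)$, and the remaining mass on the type $(0,\frac{1+t}{20})$.
\end{lemma}

\begin{proof}
If the base responses are left unchanged, the success vector exceeds the target by $\mu\nabla Q(b)$, where
\[
Q(b)=\tfrac1{20}\E\big[\ip wb+\tfrac12\ip wb^2\big].
\]
The coefficients of $Q$ are nonnegative and sum to at most $1$. Write $t_{ij\varsigma}=\bar b+\varsigma\tau(b_i+b_j)$ for the argument seen by a base type. Then
\[
b_i+b_j=\frac{t_{ij,1}-t_{ij,-1}}{2\tau},\qquad
(b_i+b_j)^2=\frac{t_{ij,1}^2+t_{ij,-1}^2-2t_{ij,0}^2}{2\tau^2}.
\]
These identities include the case $i=j$, and $b_ib_j=\frac12(b_i+b_j)^2-\frac18(2b_i)^2-\frac18(2b_j)^2$. Hence
\[
Q(b)=\frac1{3n^2}\sum_{i,j,\varsigma}Q_{ij\varsigma}(t_{ij\varsigma})
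\]
for univariate quadratics $Q_{ij\varsigma}$ with coefficients $O(n^2/\tau^2)=O(n^{10})$. Subtract $2\mu Q'_{ij\varsigma}$ from the response of the base type $(i,j,\varsigma)$. This changes the success vector by exactly $-\mu\nabla Q$.
\end{proof}

We apply Lemma~\ref{lem:embed} to an equal mixture of two random pairs.

\paragraph{The first pair flattens the utility.}
With $d$ as above, take $w=d/n$ and $\psi(t)=54\kappa n^{-1}(\ip wr-t)^3$. Put $v=r-b$. Then
\[
P^1(b):=\mu\,\E[w\psi(\ip wb)]=54\kappa\tau^4\,\E[d\,\ip dv^3].
\]
Let $\ell=3\bar b-1/2$. By the definition of $\Lambda$,
\[
\ip v{P^0}=\kappa\,\E\big[1-(\ell-3\varsigma\tau\ip dv)^4\big]
=\kappa\big(1-\ell^4-36\tau^2\ell^2\,\E\ip dv^2-54\tau^4\,\E\ip dv^4\big).
\]
Adding $\ip v{P^1}$ cancels the last term. Thus $\bar P=\frac12(P^0+P^1)$ satisfies $\ip v{\bar P}\le\kappa/2$, with equality whenever $\bar b=1/6$. This is condition (a).

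\paragraph{The second pair hides $J$.}
Let $\eta,\chi>0$ be parameters, and draw $\iota$ uniformly from $\{0,1\}^J$. Take
\[
w=\eta\sum_{i\in J}\one_{2i-\iota_i},\qquad
\psi(t)=-(-1)^{|\iota|}\chi\,t^{k-1}\quad\text{for }t\in[0,k\eta].
\]
This interval contains every possible value of $\ip wb$. The formula for the $k$-fold difference of $t^k$ gives
\[
\E[(-1)^{|\iota|}\ip wb^k]=2^{-k}k!\,\eta^kZ_J(b).
\]
Taking gradients, we see that the resulting population has success vector
\begin{equation}\label{eq:PJ}
P^J=\bar P-\Delta\nabla Z_J,\qquad
\Delta=2^{-k-1}(k-1)!\,\mu\chi\eta^k .
\end{equation}
So (c) holds. Condition (b) holds because the base types give each upper cell probability $\Omega(1/n)$, and every type gives $[0,\frac12)$ probability at least $1/2$. The choice $\chi=0$ shows that $\bar P$ is itself a success vector. It remains to choose $\eta$ and $\chi$.

\subsection{Proof of Theorem~\ref{thm:lower}}

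\paragraph{Analytic agents.}
Take $\eta=n^{-1/q}/k$ and $\chi=1/n$, and let $\psi$ be the stated monomial everywhere. Since $\|e_j\|_p=(2n)^{1/q}$ for $j\ge1$, each $w$ is a direction. Every response in the population is $\Lambda(\ip wr-t)$ or $(1+t)/20$, plus a polynomial of degree at most $k$ with coefficients $O(1/n)$.

For large $n$, each response is thus bounded by $1$ on the complex disc $|t|\le3$. By Cauchy's estimate, $|A''|\le8$ within distance $1/2$ of $[0,2]$. Since $A'\ge\kappa/2$ on $[0,2]$, the inverse function theorem gives bounded local inverses on discs of an absolute radius around the points of $[A(0),A(2)]$. These agree on the real segment, so they form one holomorphic function. Assumption~\ref{as:analytic} therefore holds with absolute constants.

By \eqref{eq:PJ}, Lemma~\ref{lem:test} applies with $N=12+k/q$. As $k\to\infty$, its exponent
\[
1-\frac{12+k/q}{k+22+2k/q}
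\]
tends to $(q+1)/(q+2)$.

\paragraph{Smoothed agents.}
We convert the populations just constructed. For each of their types $(w,A)$, let $A^\flat$ be the polynomial with $\E A^\flat(t-2\sigma\xi)=A(t)$. The map $A\mapsto A^\flat$ is linear on polynomials of degree at most $k$, and it fixes affine functions. For $A(t)=\Lambda(\ip wr-t)$, we have
\[
(A^\flat)'=A'-2\sigma^2A'''\ge(6-972\sigma^2)\kappa\ge3\kappa .
\]
For large $n$, every $A^\flat$ is therefore strictly increasing and of size $O(\log^3n)$ on $[-\log n,\log n]$.

Extend $\frac12+A^\flat/n$ from this interval to an increasing continuous bijection $\widetilde A$ from a compact interval onto $[0,1]$. Define a smoothed type by
\begin{equation}\label{eq:smoothedtype}
f(a)=e_0+\frac a2\sum_jw_j(e_j-e_0),\qquad c'(a)=\frac12\widetilde A^{-1}(a).
\end{equation}
Its effort is $\widetilde A(\ip wb-2\sigma\xi)$ whenever the argument lies in $[-\log n,\log n]$. By the Gaussian tail bound, the converted population has success vector
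\[
\tfrac14w^J+\tfrac1{2n}P^J+\mathrm{err}.
\]
Here $w^J=\one/(2n)+O(\mu)$ is the mean direction, and $\mathrm{err}$ is uniformly smaller than every power of $1/n$.

The final population is a mixture of three parts.
\begin{itemize}
\item The converted population has mass $1/n$.
\item A type whose outcome does not depend on effort, with success vector $\frac14(\one/n-w^J)\ge0$, has mass $1/n$.
\item The remaining mass is on the technology \eqref{eq:smoothedtype} with $w=\one/n$ and the cost $c(a)=t_0a/2$, where $t_0$ is chosen below.
\end{itemize}
All these types satisfy Assumptions~\ref{as:basic} and~\ref{as:shock} with an absolute $L$. The success vector is
\[
g(\bar b)\frac\one n+\frac{P^J}{2n^2}+\mathrm{err},\qquad
g(t)=\frac1{4n}+\Big(\frac12-\frac1n\Big)\Phi\Big(\frac{t-t_0}{2\sigma}\Big).
\]
The first term contributes $(\frac12-\bar b)g(\bar b)$ to the utility.

The function $(\log\Phi)'$ decreases from $\infty$ to $0$ and has a strictly negative derivative. Hence, for large $n$, we can choose $t_0$ in a fixed compact interval so that $(\log g)'(1/6)=3$, and $\log g$ is then concave on $[0,1]$. The function $(\frac12-t)g(t)$ is log-concave on $[0,\frac12)$, stationary at $1/6$, and nonpositive for $t\ge\frac12$. It is therefore maximized at $1/6$.

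So (a) holds for the reference vector $g(\bar b)\one/n+\bar P/(2n^2)$. Condition (b) holds because $\Omega(1)\le g\le1/2$ on $[0,1]$. Condition (c) holds with $\Delta/(2n^2)$ in place of $\Delta$. Lemma~\ref{lem:test} applies with $N=14+k/q$, and the exponent again tends to $(q+1)/(q+2)$. \qed

\subsection{Proof of Theorem~\ref{thm:necessary}}

Take $\eta=1/(kn)$. Every direction in the construction then has $\|\sum_jw_je_j\|_\infty\le4$, so all densities are at most $2$. Let $\Psi$ be a smooth, compactly supported function that equals $t^{k-1}$ on $[0,1]$. In the second pair, use
\[
\psi(t)=-(-1)^{|\iota|}n^{-h-1}\Psi(nt).
\]
On $[0,k\eta]$ this has the required form, with $\chi=n^{k-h-2}$. Its derivatives of order at most $h$ are $O(1/n)$.

For large $n$, all responses thus have derivatives of order at most $h$ bounded by $1$, and $A'\ge\kappa/2$. The costs therefore lie in the first class, with $\lambda=\kappa^2$ and a bound $L_h$ that does not depend on $k$. By \eqref{eq:PJ}, Lemma~\ref{lem:test} applies with $N=13+h$. Its exponent tends to $1$ as $k\to\infty$.

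For the second class, replace each type $(w,A)$ by a mixture of types with the same technology and the cost $c(a)=Dt_0a$. Here $t_0\in[0,2]$ is random, with distribution function $(A(t)-A(0))/D$. Such an agent chooses $a=1$ if $t_0<\ip wb$ and $a=0$ if $t_0>\ip wb$, and ties have probability zero. The success vector is still $wA(\ip wb)$, so the same lower bound holds. \qed

\section{Conclusion and Discussion}\label{sec:conclusion}

For heterogeneous agents, the standard conditions of the first-order approach make the principal's utility continuous, but they do not give a polynomial learning rate on a continuum of outcomes. With densities controlled in $L_2$, either analyticity in effort or one Gaussian shock to marginal cost does give such a rate, and the optimal exponent is $3/4$.

Three questions remain. First, the proof of Theorem~\ref{thm:lower} also works for $p>2$, but the bounds then no longer match. For bounded densities they place the exponent between $2/3$ and $3/4$. Second, we assumed that the reference distribution is known, and one would like to learn it from the outcomes. Third, we have not determined the best dependence on $\sigma$ and $R$, or which further conditions allow an efficient policy.

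\begin{thebibliography}{99}

\bibitem{ai} R.~Ai, D.~Simchi-Levi, and H.~Zhong. Minimax-optimal online contract design with unrestricted bounded contracts. arXiv:2609.20353, 2026.

\bibitem{bacchiocchi} F.~Bacchiocchi, M.~Castiglioni, A.~Marchesi, and N.~Gatti. Learning optimal contracts: How to exploit small action spaces. arXiv:2309.09801, 2023.

\bibitem{bernasconi} M.~Bernasconi, M.~Castiglioni, and A.~Celli. Single-dimensional contract design: Efficient algorithms and learning. arXiv:2502.11661, 2025.

\bibitem{bubeck} S.~Bubeck, O.~Dekel, T.~Koren, and Y.~Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. In \emph{COLT}, 2015.

\bibitem{chen} Y.~Chen, Z.~Chen, X.~Deng, and Z.~Huang. Are bounded contracts learnable and approximately optimal? arXiv:2402.14486, 2024.

\bibitem{cdk} A.~Cohen, A.~Deligkas, and M.~Koren. Learning approximately optimal contracts. In \emph{SAGT}, 2022.

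\bibitem{cd} A.~Cohen and R.~DeVore. Kolmogorov widths under holomorphic mappings. \emph{IMA Journal of Numerical Analysis}, 36, 2016.

\bibitem{cds} A.~Cohen, R.~DeVore, and C.~Schwab. Analytic regularity and polynomial approximation of parametric and stochastic elliptic PDEs. \emph{Analysis and Applications}, 9, 2011.

\bibitem{gouverneur} A.~Gouverneur, B.~Rodr\'iguez-G\'alvez, T.~J.~Oechtering, and M.~Skoglund. Chained information-theoretic bounds and tight regret rate for linear bandit problems. arXiv:2403.03361, 2024.

\bibitem{ho} C.-J.~Ho, A.~Slivkins, and J.~W.~Vaughan. Adaptive contract design for crowdsourcing markets: Bandit algorithms for repeated principal-agent problems. \emph{Journal of Artificial Intelligence Research}, 55, 2016.

\bibitem{holmstrom} B.~Holmstr\"om. Moral hazard and observability. \emph{Bell Journal of Economics}, 10, 1979.

\bibitem{kleinberg} R.~Kleinberg and T.~Leighton. The value of knowing a demand curve: Bounds on regret for online posted-price auctions. In \emph{FOCS}, 2003.

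\bibitem{licalzi} M.~LiCalzi and S.~Spaeter. Distributions for the first-order approach to principal-agent problems. \emph{Economic Theory}, 21, 2003.

\bibitem{poiani} R.~Poiani, M.~Bernasconi, and A.~Celli. Regret minimization in single-dimensional contract-design with binary actions. arXiv:2606.06125, 2026.

\bibitem{rogerson} W.~P.~Rogerson. The first-order approach to principal-agent problems. \emph{Econometrica}, 53, 1985.

\bibitem{russo} D.~Russo and B.~Van Roy. An information-theoretic analysis of Thompson sampling. \emph{Journal of Machine Learning Research}, 17, 2016.

\bibitem{spielman} D.~A.~Spielman and S.-H.~Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. \emph{Journal of the ACM}, 51, 2004.

\bibitem{valko} M.~Valko, N.~Korda, R.~Munos, I.~Flaounas, and N.~Cristianini. Finite-time analysis of kernelised contextual bandits. In \emph{UAI}, 2013.

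\bibitem{zhu} B.~Zhu, S.~Bates, Z.~Yang, Y.~Wang, J.~Jiao, and M.~I.~Jordan. The sample complexity of online contract design. arXiv:2211.05732, 2022.

\bibitem{zuo} S.~Zuo. Harnessing the continuous structure: Utilizing the first-order approach in online contract design. arXiv:2403.07143, 2024.

\end{thebibliography}

\end{document}
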